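# A One-Inequality Convergence Proof for Event-Triggered Proportional-Integral Distributed Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the convergence theorem of Du, Yi, Zhang, George, and Yang for event-triggered proportional-integral optimization over undirected connected graphs. The proof rests on one differential inequality with a free parameter. When the local costs are convex and continuously differentiable and their sum has a minimizer, this inequality excludes Zeno behavior and shows that all agents converge to the same minimizer. When, in addition, the local gradients are locally Lipschitz and the global cost is restricted strongly convex, it gives an explicit exponential rate. We show by an example that the rate printed by Du et al. needs a normalization by the number of agents, and we prove that our rate is at least their normalized one.**

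## I. Introduction

In distributed optimization, the agents of a network minimize the sum of their private costs by exchanging information with their neighbors. The proportional-integral (PI) algorithms of [2]–[4] do this in continuous time, with an integral state that compensates for the differences among the local gradients. Du et al. [1] combined these algorithms with the time-dependent triggering rules of [5], so that communication takes place only at discrete instants; see also [6]. Their main theorem asserts the absence of Zeno behavior, convergence for convex costs, and exponential convergence under restricted strong convexity and locally Lipschitz gradients.

Existing proofs usually treat the two kinds of convergence by different means. Asymptotic convergence is commonly obtained from LaSalle's invariance principle [1], [7]. Exponential convergence is obtained from a Lyapunov function with a cross term [1], [8], [9]. When only the global cost has a growth property, this function is paired with a version of [10, Proposition 3.6]. For continuous communication, there are also arguments based on metric subregularity [11], and a frequency-domain argument for globally Lipschitz gradients [12] that relies on integral quadratic constraints and the Kalman–Yakubovich–Popov lemma.

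*Statement of Contributions:* We derive all three assertions of [1, Theorem 1] from one inequality. Let $\bar{\boldsymbol x}$ be an optimal consensus state, $\boldsymbol p$ the error of the integral state, and $\theta$ the weight of the cross term. We bound all gradient terms at once by applying convexity at the shifted point $\bar{\boldsymbol x}-\theta\boldsymbol p$. The shift produces a dissipation of order $\theta$ in $\boldsymbol p$. Its price is $o(\theta)$ for differentiable costs and $O(\theta^2)$ for Lipschitz gradients. Hence $\theta=0$ gives boundedness, $\theta\to0$ gives convergence, and a fixed $\theta>0$ gives the rate.

The proof in [1] differentiates three functions, adds two auxiliary states, and uses a preliminary growth estimate, LaSalle's principle, and a lemma adapted from [10]. The proof here differentiates one function and needs none of the other ingredients. Apart from elementary analysis and linear algebra, it uses only Peano's existence theorem.

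Several ingredients are borrowed. Our quadratic function is the classical one of [13] when $\theta=0$, and for one positive value of $\theta$ it is a multiple of $V_2+V_3$ in [1]. The splitting into average and disagreement is used as in [10]. Recentering at a cluster point is the standard Fejér–Opial argument [14], and convexity inequalities at auxiliary points are familiar from primal-dual gap estimates [15]. What we have not found in earlier work is the shift $-\theta\boldsymbol p$ and its use for both kinds of convergence.

Sections II and III fix the setting, and Section IV states the results. Section V compares our rate with that of [1], and Section VI concludes. The convergence proofs are in the Appendix.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $\mathbf 1_N$ for the all-ones vector. Bold letters denote stacked vectors, as in $\boldsymbol x=[x_1,\dots,x_N]$.

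## II. Preliminaries

Throughout, $N\ge2$ agents communicate over a weighted, undirected, connected graph with Laplacian $L$. Let $\lambda$ be the smallest positive eigenvalue of $L$, and put $\boldsymbol L=L\otimes I_n$. This matrix is symmetric and positive semi-definite. Its kernel is the consensus subspace $\mathcal H=\{\mathbf 1_N\otimes y:y\in\mathbb R^n\}$, its range is $\mathcal H^\perp$, and

$$\boldsymbol w^\top\boldsymbol L\boldsymbol w\ge\lambda\|\boldsymbol w\|^2,\qquad \boldsymbol w\in\mathcal H^\perp. \tag{1}$$

Peano's theorem states that a differential equation in finite dimension with a continuous right-hand side has a local solution from every initial state.

## III. Problem Formulation and Motivation

Agent $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$, and the common goal is to minimize $f=\sum_{i=1}^Nf_i$. We work under the assumptions of [1], except that we do not need the set of minimizers to be bounded.

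**Assumption 1.** *Every $f_i$ is convex and continuously differentiable, and $f$ attains its minimum value $f^*$.*

**Assumption 2.** *There are a minimizer $x^*$ and a constant $m_f>0$ such that $(\nabla f(y)-\nabla f(x^*))^\top(y-x^*)\ge m_f\|y-x^*\|^2$ for all $y\in\mathbb R^n$.*

**Assumption 3.** *Every $\nabla f_i$ is Lipschitz on compact sets.*

Two features make the analysis delicate. Under Assumption 1 alone there may be many minimizers, so approaching the optimal set does not yet mean converging. Under Assumption 2 the individual costs may still be flat in some directions. We seek one estimate that handles both.

## IV. Distributed Event-Triggered Algorithms

Agent $i$ broadcasts its state at times $0=t_1^i<t_2^i<\cdots$. Let $\hat x_i(t)$ and $\hat q_i(t)$ be its most recently broadcast values. The first algorithm of [1] starts from arbitrary $x_i(0),q_i(0)\in\mathbb R^n$ and reads

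$$\dot q_i=\sum_{j=1}^NL_{ij}\hat x_j,\qquad 
\dot x_i=-\sum_{j=1}^NL_{ij}(\hat x_j+\hat q_j)-\nabla f_i(x_i). \tag{2}$$

Given $a_i,b_i,c_i,d_i>0$, the agent keeps its last broadcast for as long as

$$\|\hat x_i(t)-x_i(t)\|\le a_ie^{-b_it}\quad\text{and}\quad\|\hat q_i(t)-q_i(t)\|\le c_ie^{-d_it}. \tag{3}$$

We use only two properties of this rule: (3) always holds, and each broadcast after time $0$ occurs when one of the two thresholds is reached. Put $a=\max_i\max\{a_i,c_i\}$ and $b=\min_i\min\{b_i,d_i\}$.

**Theorem 1.** *Let the graph be undirected and connected, and let Assumption 1 hold. Then the algorithm (2)–(3) has the following properties.*

*(i) Solutions exist for all $t\ge0$, and each agent broadcasts finitely often in every bounded time interval.*

*(ii) All $x_i(t)$ converge to the same minimizer of $f$, and all $q_i(t)$ converge.*

*(iii) Let Assumptions 2–3 hold as well. Then $x^*$ is the only minimizer. Let $M>0$ be a common Lipschitz constant of the $\nabla f_i$ on any ball of positive radius centered at $x^*$, and set*

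$$\mu=\frac{m_f}{N},\qquad \alpha=\frac{\lambda\min\{\mu,\lambda\}}{4(\lambda+M)}. \tag{4}$$

*Then $\|x_i(t)-x^*\|=O(e^{-\gamma t})$ for every $i$ and every $\gamma\in(0,\alpha]$ with $\gamma<b$. The implied constant may depend on the trajectory.*

**Proof:** See Appendix B. ∎

With continuous communication the broadcast errors vanish. The same proof then applies with $C=0$ in Lemma 2 and with $b$ arbitrary, which gives the following.

**Corollary 1.** *Let the graph be undirected and connected, let Assumption 1 hold, and take $\hat x_i=x_i$ and $\hat q_i=q_i$ in (2). Then all $x_i(t)$ converge to the same minimizer. Under Assumptions 2–3, $\|x_i(t)-x^*\|=O(e^{-\alpha t})$.*

**Remark 1.** *The rate $\alpha$ depends on the smoothness of the costs only near $x^*$, and it is independent of the initial state. Section V shows that Theorem 1 contains the rate assertion of [1], once a missing factor $1/N$ is restored there.*

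The second algorithm of [1], based on [4], does not transmit $q_i$:

$$\dot q_i=\sum_{j=1}^NL_{ij}\hat x_j,\qquad 
\dot x_i=-\sum_{j=1}^NL_{ij}\hat x_j-q_i-\nabla f_i(x_i),\qquad \sum_{i=1}^Nq_i(0)=0. \tag{5}$$

Its convergence theorem is stated in [1] without proof, and it follows from the same argument.

**Theorem 2.** *Let the graph be undirected and connected, and let Assumption 1 hold. Suppose that (5) is triggered by the first condition in (3) alone. Then (i) and (ii) of Theorem 1 hold. Under Assumptions 2–3, every $x_i(t)$ converges exponentially to the unique minimizer.*

**Proof:** See Appendix C. ∎

## V. Comparison of Convergence Rates

The rate asserted in [1, Theorem 1] is $\gamma_0=\epsilon_2/(2\epsilon_3)$, where

$$\begin{gathered}
m_1=\min\Big\{m-2M\iota,\ \frac{\lambda\iota^2}{2(1+\iota^2)}\Big\},\qquad \iota\in\Big(0,\frac{m}{2M}\Big),\qquad \epsilon_1=\frac{2M^2}{m_1\lambda},\\
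\epsilon_2=\min\Big\{\frac\lambda4,\ \epsilon_1m_1,\ 1\Big\},\qquad \epsilon_3=\max\Big\{\frac{\epsilon_1+3}{2},\ \frac1b\Big\}.
\end{gathered} \tag{6}$$

There $M$ is a common Lipschitz constant on a particular ball centered at $x^*$, so it is admissible in Theorem 1. The printed formulas have $m=m_f$. However, the underlying result [10, Proposition 3.6] concerns the average of the costs, which calls for $m=m_f/N$. This is the normalization used in [9, Remark 2], and it cannot be omitted.

**Example 1.** Take $n=2$, $f_i(y)=\frac12(y_1^2/N+y_2^2)$, $L=I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$, and $b=1$. Then $m_f=M=\lambda=1$. With $m=m_f$ and $\iota=1/4$, (6) gives $\gamma_0=1/284$ for every $N$. By (2), the sum $\sigma$ of the agents' first coordinates satisfies $\dot\sigma=-\sigma/N$, whatever the broadcast times are. Thus the printed rate fails when $N>284$ and $\sigma(0)\ne0$.

**Proposition 1.** *In the setting of Theorem 1(iii), take $m=\mu$ in (6). Then $\gamma_0\le\alpha$ and $\gamma_0\le b/2$ for every admissible $\iota$. Hence Theorem 1 gives the rate $\gamma_0$.*

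**Proof:** Since $\epsilon_2\le1$ and $\epsilon_3\ge1/b$, we have $\gamma_0\le b/2$. Assumption 2 and the Lipschitz bound give $\mu\le M$. By (6),

$$m_1\le M,\qquad m_1\le\frac{\lambda\mu^2}{8M^2},\qquad \frac1{\gamma_0}\ge\frac{\epsilon_1+3}{\epsilon_2}.$$

Using $\epsilon_2\le\lambda/4$ and $\epsilon_1\ge2M/\lambda$, we get $1/\gamma_0\ge4(\lambda+M)/\lambda^2$. Using instead $\epsilon_2\le\epsilon_1m_1=2M^2/\lambda$, we get

$$\frac1{\gamma_0}\ge\frac1{m_1}+\frac{3\lambda}{2M^2}
\ge\frac{4M^2}{\lambda\mu^2}+\Big(\frac{4M^2}{\lambda\mu^2}+\frac{\lambda}{M^2}\Big)
\ge\frac{4M}{\lambda\mu}+\frac4\mu=\frac{4(\lambda+M)}{\lambda\mu}.$$

The two bounds together give $\gamma_0\le\alpha$. ∎

For fixed $\lambda$ and $\mu$ and large $M$, the rate $\alpha$ is of order $M^{-1}$, whereas $\gamma_0\le\lambda/(4\epsilon_1)=O(M^{-4})$.

## VI. Conclusions

Over undirected connected graphs, one dissipation inequality accounts for the behavior of the event-triggered PI algorithms. It gives Zeno-freeness and convergence under Assumption 1, and exponential convergence under Assumptions 1–3. The argument uses the symmetry of the Laplacian, and we leave its extension to directed graphs open.

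## Appendix

### A. Useful Lemmas

The first lemma is a standard estimate of Grönwall type.

**Lemma 1.** *Let $0\le\gamma<b$ and $C\ge0$. Let $V\ge0$ be continuous and piecewise $C^1$ on $[s,T)$, with $\frac12\dot V\le-\gamma V+Ce^{-bt}\sqrt V$. Then, on $[s,T)$,*

$$e^{\gamma t}\sqrt{V(t)}\le e^{\gamma s}\sqrt{V(s)}+\frac{Ce^{-(b-\gamma)s}}{b-\gamma}.$$

**Proof:** For $\delta>0$, the derivative of $\sqrt{e^{2\gamma t}V+\delta}$ is at most $Ce^{-(b-\gamma)t}$. Integrate and let $\delta\to0$. ∎

To state the main inequality, fix a minimizer $x^*$. Put $F(\boldsymbol x)=\sum_if_i(x_i)$ and $\boldsymbol g=\nabla F(\mathbf 1_N\otimes x^*)$. Since $\nabla f(x^*)=0$, we have $\boldsymbol g\in\mathcal H^\perp$. The convex function

$$G(\boldsymbol x)=F(\boldsymbol x)-\boldsymbol g^\top\boldsymbol x-f^*$$

satisfies $G(\mathbf 1_N\otimes y)=f(y)-f^*$. Its value and gradient vanish at $\mathbf 1_N\otimes x^*$, so $G\ge0$. It follows that

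$$\mathcal S=\{\boldsymbol x\in\mathcal H:G(\boldsymbol x)=0\}=\{\mathbf 1_N\otimes y:y\text{ minimizes }f\},$$

and that $\nabla G=0$ on $\mathcal S$.

Choose $\bar{\boldsymbol q}\in\boldsymbol q(0)+\mathcal H^\perp$ with $\boldsymbol L\bar{\boldsymbol q}=-\boldsymbol g$, and put $\boldsymbol p=\boldsymbol q-\bar{\boldsymbol q}$. Because $\dot{\boldsymbol q}\in\mathcal H^\perp$, we have $\boldsymbol p(t)\in\mathcal H^\perp$ at all times. For any $\bar{\boldsymbol x}\in\mathcal S$ and $\theta\in[0,\frac12]$, put $\boldsymbol u=\boldsymbol x-\bar{\boldsymbol x}$ and

$$V_\theta=(1-\theta)\|\boldsymbol u\|^2+\theta\|\boldsymbol u+\boldsymbol p\|^2+\|\boldsymbol p\|^2 .$$

Note that $G$ and $\boldsymbol p$ do not depend on the choice of $\bar{\boldsymbol x}$.

**Lemma 2.** *Let Assumption 1 hold and put $C=\sqrt{5N}\,a\|L\|$. Along (2)–(3), between broadcasts,*

$$\tfrac12\dot V_\theta\le-D_\theta+Ce^{-bt}\sqrt{V_\theta}, \tag{7}$$

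*where*

$$D_\theta=(1-\theta)\boldsymbol u^\top\boldsymbol L\boldsymbol u+\theta\,\boldsymbol p^\top\boldsymbol L\boldsymbol p+G(\boldsymbol x)-G(\bar{\boldsymbol x}-\theta\boldsymbol p).$$

**Proof:** Let $\boldsymbol e^x=\hat{\boldsymbol x}-\boldsymbol x$ and $\boldsymbol e^q=\hat{\boldsymbol q}-\boldsymbol q$. Then (2) becomes

$$\dot{\boldsymbol u}=-\boldsymbol L\boldsymbol u-\boldsymbol L\boldsymbol p-\nabla G(\boldsymbol x)-\boldsymbol L(\boldsymbol e^x+\boldsymbol e^q),\qquad 
\dot{\boldsymbol p}=\boldsymbol L\boldsymbol u+\boldsymbol L\boldsymbol e^x .$$

On differentiating $V_\theta$, the terms $\boldsymbol u^\top\boldsymbol L\boldsymbol p$ cancel, and

$$\tfrac12\dot V_\theta=-(1-\theta)\boldsymbol u^\top\boldsymbol L\boldsymbol u-\theta\,\boldsymbol p^\top\boldsymbol L\boldsymbol p-(\boldsymbol u+\theta\boldsymbol p)^\top\nabla G(\boldsymbol x)+E,$$

where

$$E=-(1-\theta)\boldsymbol u^\top\boldsymbol L(\boldsymbol e^x+\boldsymbol e^q)-\theta(\boldsymbol u+\boldsymbol p)^\top\boldsymbol L\boldsymbol e^q+\boldsymbol p^\top\boldsymbol L\boldsymbol e^x .$$

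By (3), both errors have norm at most $\sqrt Nae^{-bt}$, so the Cauchy–Schwarz inequality gives $E\le Ce^{-bt}\sqrt{V_\theta}$. Finally, $-(\boldsymbol u+\theta\boldsymbol p)=(\bar{\boldsymbol x}-\theta\boldsymbol p)-\boldsymbol x$, so convexity gives

$$-(\boldsymbol u+\theta\boldsymbol p)^\top\nabla G(\boldsymbol x)\le G(\bar{\boldsymbol x}-\theta\boldsymbol p)-G(\boldsymbol x).\qquad∎$$

### B. Proof of Theorem 1

**(i) Take $\theta=0$.** Peano's theorem, applied between broadcasts, gives a solution on a maximal interval $[0,T)$. Since $D_0\ge0$, Lemma 1 with $\gamma=0$ yields

$$\sqrt{V_0(t)}\le\sqrt{V_0(s)}+\frac Cbe^{-bs},\qquad 0\le s\le t<T. \tag{8}$$

Thus $\boldsymbol x$ and $\boldsymbol q$ are bounded, and by (2) their speeds are bounded by some $B>0$. Between two broadcasts, one error must grow from zero to its threshold. Therefore consecutive broadcasts of agent $i$ before a finite time $\tau\le T$ are at least $\min\{a_ie^{-b_i\tau},c_ie^{-d_i\tau}\}/B$ apart, and there are finitely many of them. If $T$ were finite, the solution would have a limit at $T$ and could be continued. Hence $T=\infty$.

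**(ii) Take $\theta$ small.** Let $\Phi=\boldsymbol x^\top\boldsymbol L\boldsymbol x+\boldsymbol p^\top\boldsymbol L\boldsymbol p+G(\boldsymbol x)\ge0$. Since $\boldsymbol p$ is bounded and both $G$ and $\nabla G$ vanish at $\bar{\boldsymbol x}$,

$$D_\theta\ge\theta\Phi-G(\bar{\boldsymbol x}-\theta\boldsymbol p)=\theta\Phi-o(\theta)\qquad\text{as }\theta\to0,\text{ uniformly in }t.$$

Suppose that $\Phi\ge\delta>0$ for all large $t$. Then, for a small fixed $\theta>0$, (7) gives $\dot V_\theta\le-\theta\delta+O(e^{-bt})$ for all large $t$. This contradicts $V_\theta\ge0$.

Hence there are times $s_k\to\infty$ with $\Phi(s_k)\to0$, and we may assume that $\boldsymbol x(s_k)$ converges. Its limit lies in $\mathcal S$, and $\boldsymbol p(s_k)\to0$ by (1). Now choose $\bar{\boldsymbol x}$ to be this limit. Then $V_0(s_k)\to0$, and (8) with $s=s_k$ shows that $V_0(t)\to0$. That is, $\boldsymbol x(t)\to\bar{\boldsymbol x}$ and $\boldsymbol q(t)\to\bar{\boldsymbol q}$.

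**(iii) Take $\theta=\lambda/(2(\lambda+M))$.** Integrating Assumption 2 along a segment gives $f(y)-f^*\ge\frac{m_f}2\|y-x^*\|^2$. So $x^*$ is the only minimizer and $\bar{\boldsymbol x}=\mathbf 1_N\otimes x^*$. Let $r$ be the radius of the ball on which $M$ is a Lipschitz constant. Then

$$G(\bar{\boldsymbol x}+\boldsymbol h)\ge\tfrac\mu2\|\boldsymbol h\|^2\ \text{ if }\boldsymbol h\in\mathcal H,\qquad 
G(\bar{\boldsymbol x}+\boldsymbol h)\le\tfrac M2\|\boldsymbol h\|^2\ \text{ if }\|\boldsymbol h\|\le r. \tag{9}$$

By (ii), there is a time $s$ after which $\|\boldsymbol u\|\le r$ and $\|\boldsymbol p\|\le r$. For $t\ge s$, write $\boldsymbol u=\boldsymbol v+\boldsymbol w$ with $\boldsymbol v\in\mathcal H$ and $\boldsymbol w\in\mathcal H^\perp$. Convexity, (9), and $\theta\le\frac12$ give

$$\tfrac\mu2\theta^2\|\boldsymbol v\|^2\le G(\bar{\boldsymbol x}+\theta\boldsymbol v)
\le\theta G(\boldsymbol x)+(1-\theta)\,G\Big(\bar{\boldsymbol x}-\frac{\theta}{1-\theta}\boldsymbol w\Big)
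\le\theta G(\boldsymbol x)+\theta^2M\|\boldsymbol w\|^2 .$$

Also $G(\bar{\boldsymbol x}-\theta\boldsymbol p)\le\theta^2M\|\boldsymbol p\|^2$ by (9). Substituting these two bounds and (1) into $D_\theta$, we obtain

$$D_\theta\ge\tfrac{\theta\mu}2\|\boldsymbol v\|^2+\big((1-\theta)\lambda-\theta M\big)\|\boldsymbol w\|^2+\theta(\lambda-\theta M)\|\boldsymbol p\|^2. \tag{10}$$

For our $\theta$, the last two coefficients equal $\frac\lambda2$ and $\frac{\theta\lambda}2(1+2\theta)$. On the other hand, $2\boldsymbol u^\top\boldsymbol p=2\boldsymbol w^\top\boldsymbol p\le\|\boldsymbol w\|^2+\|\boldsymbol p\|^2$, so

$$V_\theta\le\|\boldsymbol v\|^2+(1+\theta)\|\boldsymbol w\|^2+(1+2\theta)\|\boldsymbol p\|^2 .$$

Comparing coefficients, with $\theta(1+\theta)\le1$, gives $D_\theta\ge\frac\theta2\min\{\mu,\lambda\}V_\theta=\alpha V_\theta$. By (7) and Lemma 1, $\sqrt{V_\theta}=O(e^{-\gamma t})$ whenever $0<\gamma\le\alpha$ and $\gamma<b$. Since $\|\boldsymbol u\|^2\le2V_\theta$, the proof is complete. ∎

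### C. Proof of Theorem 2

Keep $G$, $\mathcal S$, and $\boldsymbol u$, and now put $\boldsymbol p=\boldsymbol q+\boldsymbol g$ and $b=\min_ib_i$. The initial condition in (5) ensures that $\boldsymbol p\in\mathcal H^\perp$ at all times, and

$$\dot{\boldsymbol u}=-\boldsymbol L\boldsymbol u-\boldsymbol p-\nabla G(\boldsymbol x)-\boldsymbol L\boldsymbol e^x,\qquad \dot{\boldsymbol p}=\boldsymbol L\boldsymbol u+\boldsymbol L\boldsymbol e^x .$$

Replace the last term of $V_\theta$ by $\boldsymbol p^\top\boldsymbol L^\dagger\boldsymbol p$, where $\boldsymbol L^\dagger$ is the pseudoinverse. The new $V_\theta$ lies between two positive multiples of $\|\boldsymbol u\|^2+\|\boldsymbol p\|^2$, uniformly in $\theta\in[0,\frac12]$. Using $\boldsymbol p^\top\boldsymbol L^\dagger\boldsymbol L=\boldsymbol p^\top$, we find

$$\tfrac12\dot V_\theta=-(1-\theta)\boldsymbol u^\top\boldsymbol L\boldsymbol u-\theta\|\boldsymbol p\|^2-(\boldsymbol u+\theta\boldsymbol p)^\top\nabla G(\boldsymbol x)+\big(\boldsymbol p-(1-\theta)\boldsymbol L\boldsymbol u\big)^\top\boldsymbol e^x .$$

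Hence (7) holds with another constant $C$ and with $\|\boldsymbol p\|^2$ in place of $\boldsymbol p^\top\boldsymbol L\boldsymbol p$. With this replacement, and with the $q$-threshold dropped, parts (i) and (ii) of Appendix B apply unchanged.

The derivation of (10) is valid for every $\theta\in(0,\frac12]$, and its last coefficient becomes $\theta(1-\theta M)$. For small $\theta>0$ all three coefficients are positive, so $D_\theta\ge\gamma V_\theta$ for some $\gamma\in(0,b)$ and all large $t$. Lemma 1 then gives exponential convergence. ∎
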